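\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Short Proofs for the Market-Clearing Mechanism\\ under Budget and RoS Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-bidding platforms sell to advertisers who maximize value subject to a budget and a Return-on-Spend (RoS) target. Liu, Shen and Wang (2026) define a market-clearing mechanism for such buyers through a pair of convex programs, and show that it is a tight $\frac12$-approximation of the first-best revenue. We prove this guarantee in one paragraph, by a single perturbation of the program that defines the prices. Unlike earlier proofs, ours needs no duality theorem, complementary slackness or equilibrium characterization. We also prove their $O(\sqrt{m\log m})$ regret bounds for $m$ online auctions, with high probability, using one potential function. Their two remaining claims, the equilibrium characterization and incentive compatibility, are false as stated. We give counterexamples and short proofs of corrected statements.
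\end{abstract}

\section{Introduction}

An advertiser who uses auto-bidding tells the platform how much she can spend and how much value she requires per unit spent. The platform estimates her value for each impression and bids for her. This leads to a design problem in which values are public, financial constraints are private, and each buyer wants as much value as her constraints allow.

\citet{LSW}, henceforth LSW, treat this problem as a market. They extend the program of \citet{EG} to RoS constraints, allocate by the primal solution and charge the dual prices. Their central guarantee, which we take as their main theorem, is that the seller earns at least half of what any outcome respecting the constraints could earn. They prove it by comparing the equilibrium with optimal primal and dual solutions of the first-best linear program. Shorter arguments are now known \citep{CIS,AK}. These also begin with an equilibrium, so they apply to the mechanism only after its programs have been shown to compute one.

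We observe that the equilibrium is not needed. The price program gives each buyer a bid multiplier, capped by her RoS target. Scale up all prices together with all multipliers below their caps. This cannot improve the objective, so the buyers below their caps have total budget at most the revenue. No other buyer can afford to pay more than the posted prices. Each group is therefore worth at most the revenue to any seller, which gives the factor two.

\subsection{Main Results}
We treat all four headline results of LSW and use none of their lemmas.
\begin{enumerate}
\item We prove the tight revenue guarantee (their Theorem~3) for every instance and every choice of optimal solutions (see Theorem~\ref{thm:rev}). The proof, in Appendix~\ref{app:rev}, uses only the definition of the mechanism.

\item We prove the online guarantees for revenue, multipliers and utilities (their Theorem~5), with the same algorithm, offline benchmark and rates (see Theorem~\ref{thm:online}). One recursion replaces their auxiliary regret theorem and its supporting lemmas. The bounds hold with high probability, in expectation, and almost surely for all large $m$.

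\item The equilibrium characterization and the incentive claim (their Theorems~1 and~2) cannot be proved as stated (see Examples~\ref{ex:ce} and~\ref{ex:ic}). We prove the first under a different rationing rule (see Theorem~\ref{thm:ce}). We prove the second for all RoS profiles outside finitely many hyperplanes (see Theorem~\ref{thm:ic}).
\end{enumerate}

\subsection{Related Work}
Three lines of work are close to ours.

\textbf{Revenue and liquid welfare.} \citet[Theorem~3]{CIS} and \citet[Theorem~3]{AK} show that the revenue of a first-price pacing equilibrium equals its liquid welfare, which is at least half of the optimum. After dividing values by RoS targets and identifying the solutions of the programs with pacing equilibria, either result gives the revenue guarantee. These are the simplest earlier proofs we know, and they are short once that identification is granted. The idea of bounding one group of buyers by budgets and the other by prices appears in both and goes back at least to \citet{ABM}. We keep this idea. Our scaling step replaces both the identification and the passage through liquid welfare.

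\textbf{Fisher markets and pacing.} After the same rescaling, the programs of LSW are those of the quasi-linear Fisher market \citep{CYZ,Cole}. \citet{Con} show that they compute first-price pacing equilibria. Lemma~\ref{lem:opt} is their result, reproved for completeness, and Lemma~\ref{lem:compare} is a version of their monotonicity argument. \citet{AMP} prove that first-price auctions with uniform bidding are truthful in a continuous-query model where an advertiser has either a budget or a target. Example~\ref{ex:ic} uses both constraints and a tie.

\textbf{Online learning in Fisher markets.} The algorithm of LSW is, up to rescaling, the quasi-linear form of the PACE dynamics of \citet{GKP}; see also \citet{YLGK}. Gao et al.\ obtain mean-square convergence to the equilibrium of the underlying distribution by invoking the dual averaging theorem of \citet{Xiao}. LSW adapt Xiao's proof. We track the buyers' average values instead, in line with the correspondence between dual averaging and conditional gradient methods \citep{Bach}. Our potential is a Bregman divergence of the conjugate function behind Xiao's analysis. Using curvature to absorb martingale noise is also a known device \citep{KT}, and bounding utility regret by counting near ties is the idea of LSW.

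\section{Preliminaries}

\subsection{Values and Constraints}
There are $n$ buyers and $m$ divisible items. Buyer $i$ has public values $v_i=(v_{ij})_j\in[0,\bar v]^m$, a private budget $\lambda_i>0$ and a private RoS target $\tau_i\ge1$. Every item has positive value for some buyer. An \emph{allocation} is a matrix $x\ge0$ with $\sum_i x_{ij}\le1$ for each $j$. It gives buyer $i$ the value $u_i(x)=\ip{v_i}{x_i}$. A payment $t_i$ meets her constraints if
\begin{equation}\label{eq:feas}
t_i\le\lambda_i\qquad\text{and}\qquad t_i\le u_i(x)/\tau_i .
\end{equation}

\subsection{Mechanisms and Incentives}
A mechanism maps reported budgets and targets to an allocation and payments. The utility of buyer $i$ is $u_i(x)$ if \eqref{eq:feas} holds for her true type, and $-\infty$ otherwise. The mechanism is \emph{individually rational} if truthful buyers always satisfy \eqref{eq:feas}. It is \emph{incentive compatible} at a type profile if no buyer gains by misreporting while the others are truthful.

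\subsection{First-Price Allocations and Competitive Equilibrium}
Given multipliers $w\in\mathbb R^n_{>0}$, buyer $i$ bids $w_iv_{ij}$ for item $j$. The highest bid is $p_j(w)=\max_i w_iv_{ij}>0$. An allocation is \emph{first-price for $w$} if it divides each item entirely among its highest bidders. Equivalently, it maximizes $\ip{w}{u(x)}$, and the maximum is $\sum_jp_j(w)$.

\begin{definition}[Rationed Equilibrium]\label{def:ce}
Positive prices $p$ and an allocation $x$ that sells every item form a \emph{rationed equilibrium} if each $x_i$ maximizes $\ip{v_i}{z}$ over $z\ge0$ subject to
\[
\ip pz\le\lambda_i,\qquad \tau_i\ip pz\le\ip{v_i}{z},\qquad z_j\le x_{ij}\ \text{ whenever } v_{ij}=\tau_ip_j .
\]
\end{definition}

\begin{remark}[Role of Rationing]
Here a buyer is rationed only on items that meet her target exactly. The modified equilibrium of LSW, with supplies equal to $x$, instead imposes $z_j\le x_{ij}$ if $0<x_{ij}<1$, and $z_j\le1$ otherwise. Under that rule both directions of the characterization fail (Example~\ref{ex:ce}). Theorems~\ref{thm:rev} and~\ref{thm:online} concern the solutions of the programs and do not depend on the rule.
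\end{remark}

\section{The Market-Clearing Mechanism and Its Guarantees}\label{sec:offline}

\subsection{The Two Convex Programs}
With the variables $c_i=u_i(x)+d_i$ substituted out, the extended Eisenberg--Gale program of LSW is
\begin{equation}\tag{P}\label{P}
\max\ \sum_i\Bigl[\lambda_i\log\bigl(u_i(x)+d_i\bigr)-\frac{d_i}{\tau_i}\Bigr]
\quad\text{over allocations $x$ and } d\ge0 .
\end{equation}
Its dual is
\begin{equation}\tag{D}\label{D}
\min\ \sum_jp_j-\sum_i\lambda_i\log w_i+\sum_i\lambda_i(\log\lambda_i-1)
\quad\text{s.t.}\quad p_j\ge w_iv_{ij},\quad 0<w_i\le\frac1{\tau_i}.
\end{equation}
We call $x$, $p$ or $w$ \emph{optimal} if it is part of an optimal solution of its program.

\begin{definition}[Market-Clearing Mechanism]\label{def:mech}
Given the reports, choose any optimal $x^*$ and $(p^*,w^*)$. Buyer $i$ receives $x_i^*$ and pays $\ip{p^*}{x_i^*}$. We write $\Rev^*$ for the total payment under truthful reports.
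\end{definition}

\subsection{Equilibrium and Incentives}
This subsection is not needed for the revenue guarantee. Define the nonincreasing functions
\[
\pi_i(u)=\min\{1/\tau_i,\ \lambda_i/u\},\qquad \pi_i(0)=1/\tau_i .
\]
Call $(w,x)$ a \emph{pacing equilibrium} if $x$ is first-price for $w$ and $w_i=\pi_i(u_i(x))$ for all $i$.

\begin{lemma}[Optimality Conditions]\label{lem:opt}
A pacing equilibrium exists. Both $x$ and $(p,w)$ are optimal if and only if $(w,x)$ is a pacing equilibrium and $p=p(w)$. The optimal $(p,w)$ is unique.
\end{lemma}

Thus buyer $i$ pays $w_i^*u_i(x^*)=\min\{u_i(x^*)/\tau_i,\lambda_i\}$, and the mechanism is individually rational.

\begin{theorem}[Corrected Equilibrium Characterization]\label{thm:ce}
The pair $(p,x)$ is a rationed equilibrium if and only if $p$ and $x$ are optimal. All rationed equilibria have the same prices and revenue, and their allocations are Pareto efficient.
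\end{theorem}

For incentives we use the fact that buyers who lower their multipliers cannot all gain value.

\begin{lemma}[Comparison]\label{lem:compare}
Let $x$ and $x'$ be first-price for $w$ and $w'$. If $T=\{k:w_k'<w_k\}$ is nonempty, then $u_k(x')\le u_k(x)$ for some $k\in T$.
\end{lemma}

\begin{theorem}[Corrected Incentive Guarantee]\label{thm:ic}
\leavevmode
\begin{enumerate}
\item[(a)] If a buyer gains by misreporting, then the resulting allocation and prices are also optimal for the truthful reports.
\item[(b)] Let $Q$ be the finite set of products of at most $n-1$ ratios of positive entries of $v$. If the true targets satisfy $\tau_k/\tau_l\notin Q$ for all $k\ne l$, then no misreport is profitable, whatever the budgets and the choice among optimal allocations.
\end{enumerate}
\end{theorem}

So a profitable misreport can only change how ties are resolved. Example~\ref{ex:ic} shows that no tie-breaking rule prevents this at every profile.

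\subsection{Revenue Guarantee}

\begin{definition}[First-Best Revenue]
$\Rev^{FB}$ is the maximum of $\sum_it_i$ over allocations $x$ and payments $t$ that satisfy \eqref{eq:feas} for every buyer.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:rev}
In every instance, $\Rev^*\ge\frac12\Rev^{FB}$, and the constant $\frac12$ cannot be improved. In particular, $\Rev^*$ is at least half the revenue of any incentive compatible and individually rational mechanism.
\end{theorem}

The proof uses only one property of $x^*$: it sells every item. It never determines who wins an item or what an individual buyer pays. Tightness is shown in Example~\ref{ex:tight}.

\section{Running the Mechanism Online}\label{sec:online}

\subsection{Setup}
Items now arrive one at a time, and $\lambda_i=m\rho_i$ for fixed $\rho_i>0$. Norms are Euclidean. Implied constants may depend on $n,\rho,\tau,\bar v$ and the density bound $\bar f$ below, but not on $m$. The benchmark is the offline solution $(w^*,x^*)$ for the $m$ realized items.

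\subsection{The Algorithm}
Define $\phi:\mathbb R^n\to\mathbb R^n$ coordinatewise by $\phi_i(y_i)=\rho_i/\max\{y_i,\rho_i\tau_i\}$. Each $\phi_i$ is nonincreasing and $L$-Lipschitz, where $L=\max_i1/(\rho_i\tau_i^2)$. Also $\pi_i(u)=\phi_i(u/m)$.

Let $g^j(w)\in\mathbb R^n$ list the values that the buyers receive when item $j$ goes to a highest bidder under $w$, with ties broken by index. Starting from $\bar g^0=0$, the algorithm of LSW runs auction $j$ with the multipliers $\omega^j$ given by
\begin{equation}\label{eq:alg}
\omega^j=\phi(\bar g^{j-1}),\qquad \bar g^j=\bar g^{j-1}+\frac1j\bigl(g^j(\omega^j)-\bar g^{j-1}\bigr).
\end{equation}
They also clip $\omega_i^j$ from below at $\underline w_i=\phi_i(\bar v)$, which has no effect because $\bar g_i^{j-1}\le\bar v$. As in their paper, performance is measured by the revenue $\sum_jp_j(\omega^j)$ and the cumulative values $u_i^m=m\bar g_i^m$.

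\subsection{Convergence Analysis}

\begin{assumption}[Stochastic Values]\label{as:iid}
The values $v_{ij}$ are independent, and $v_{ij}$ has a non-atomic distribution on $[0,\bar v]$ that depends only on $i$.
\end{assumption}

For fixed $w$, ties have probability zero. By dominated convergence, $w\mapsto\phi(\E g^1(w))$ is then a continuous map of the box $W=\prod_i[\underline w_i,1/\tau_i]$ into itself. By Brouwer's theorem it has a fixed point $w^\circ$, which does not depend on $m$. Put
\[
h^j=g^j(w^\circ),\qquad a=\E h^j,\qquad\text{so that}\quad w^\circ=\phi(a).
\]
Both the online and the offline multipliers are close to this deterministic point.

\begin{lemma}[Distance to the Fixed Point]\label{lem:conc}
For all $j\ge1$ and $s>0$,
\[
\Pr\bigl[\|\omega^{j+1}-w^\circ\|>s\bigr]\le3j\exp\Bigl(-\frac{js^2}{2L^2\bar v^2}\Bigr).
\]
Moreover, $\|w^*-w^\circ\|\le L\|\bar h-a\|$ almost surely, where $\bar h=\frac1m\sum_{j\le m}h^j$.
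\end{lemma}

\begin{theorem}[Online Guarantee]\label{thm:online}
Under Assumption~\ref{as:iid}, with probability $1-O(m^{-2})$,
\[
\|\omega^{m+1}-w^*\|=O\Bigl(\sqrt{\tfrac{\log m}{m}}\Bigr),\qquad
\sum_{j=1}^m\bigl|p_j(\omega^j)-p_j(w^*)\bigr|=O\bigl(\sqrt{m\log m}\bigr).
\]
If the value distributions have densities bounded by $\bar f$, then with probability $1-O(m^{-2})$ also
\[
|u_i^m-u_i(x^*)|=O\bigl(\sqrt{m\log m}\bigr)\qquad\text{for every buyer } i .
\]
The same bounds hold in expectation, and almost surely for all sufficiently large $m$.
\end{theorem}

\begin{remark}[Comparison with the Original Statement]
The density bound is the hypothesis of Lemma~10 of LSW, from which they take their utility bound. Their theorem does not name a mode of convergence. Some exceptional event is unavoidable, by Example~\ref{ex:online}.
\end{remark}

\appendix
\section{Appendix}

\subsection{Examples}
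LSW assume that no buyer can purchase all the items. Our proofs do not need this assumption, but Examples~\ref{ex:ce}--\ref{ex:tight} satisfy it.

\begin{example}[The Original Characterization Fails]\label{ex:ce}
Take one item and three buyers, each with value $1$, target $1$ and budget $\frac34$. Then $w=(1,1,1)$ and $x=(\frac12,\frac12,0)$ form a pacing equilibrium, so $x$ and $p=1$ are optimal. Under the rule of LSW, buyer~3 may buy up to one unit, and she demands $\frac34$. This optimal solution is therefore not an equilibrium in their sense.

For the other direction, take two buyers with values $(2,1)$ and $(1,2)$, targets $1$ and budgets $\frac32$. Let every $x_{ij}=\frac12$ and $p=(s,s)$, where $1\le s\le\frac32$. Each buyer meets her constraints and holds the largest bundle that the rule of LSW allows. So these are all equilibria in their sense. Their prices and revenues differ. Moreover, $x$ is neither Pareto efficient nor optimal, because giving each buyer her favorite item raises both values from $\frac32$ to $2$.
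\end{example}

\begin{example}[A Profitable Misreport]\label{ex:ic}
Take one item and two buyers, each with value $2$, target $2$ and budget $\frac34$. The truthful price is $1$. However ties are resolved, some buyer, say buyer~1, gets at most half of the item, and hence value at most $1$.

Suppose she reports budget $\frac34$ and target $1$. Then $w=(\frac12,\frac12)$ and $x=(\frac34,\frac14)$ form a pacing equilibrium for the reports. Since $w$ is unique and $w_1$ is below her reported cap, every optimal allocation gives her value $\lambda_1/w_1=\frac32$ for a payment of $\frac34$. Both of her true constraints hold, so she gains.
\end{example}

\begin{example}[The Factor Two Is Tight]\label{ex:tight}
Take one item and two buyers with values $K\ge2$ and $1$, targets $1$, and a common budget $\lambda=1-1/K$. At price $p$ the best multipliers in \eqref{D} are $\min\{1,p/K\}$ and $\min\{1,p\}$. The resulting objective has slope $1-2\lambda/p<0$ for $p<1$, and slope at least $1-\lambda/p>0$ for $p>1$. Hence $\Rev^*=p^*=1$. The allocation $(1/K,1-1/K)$ lets the seller collect both budgets, so $\Rev^{FB}=2-2/K$. Now let $K\to\infty$, rescaling values and budgets together if $\bar v$ is to stay fixed.
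\end{example}

\begin{example}[The Online Bounds Can Fail on Rare Inputs]\label{ex:online}
Take two buyers with $\tau_i=1$ and $\rho_i=\frac14$, and let $4$ divide $m$. The first $m/2$ items have values $(1,1)$ and the rest have values $(1,0)$. Giving the first half to buyer~2 and the second to buyer~1 shows that $w^*=(\frac12,\frac12)$.

Online, a buyer with fewer wins bids strictly more during the first half, so each wins $m/4$ of those items. Buyer~2 wins nothing afterwards, so $\omega_2^{m+1}=1$. Sufficiently small perturbations of the values preserve these counts. Also $w^*$ is continuous in $v$, being the unique minimizer over $W$ of a jointly continuous function. For uniform values on $[0,1]$, the event $|\omega_2^{m+1}-w_2^*|>\frac13$ therefore has positive probability.
\end{example}

\subsection{Proofs for Section~\ref{sec:offline}}

\subsubsection{Proof of Lemma~\ref{lem:opt}}
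\begin{proof}
Let $x$ maximize the continuously differentiable function $\sum_i\int_0^{u_i(x)}\pi_i(s)\,ds$ over the compact convex set of allocations, and put $w_i=\pi_i(u_i(x))$. The first-order condition says that $x$ maximizes $\ip{w}{u(\cdot)}$. So a pacing equilibrium exists.

Now take any feasible $(x,d)$ and $(p,w)$, and write $u=u(x)$ and $z_i=w_i(u_i+d_i)/\lambda_i$. The objective of \eqref{D} minus that of \eqref{P} equals
\[
\Bigl(\sum_jp_j-\ip wu\Bigr)+\sum_id_i\Bigl(\frac1{\tau_i}-w_i\Bigr)+\sum_i\lambda_i(z_i-1-\log z_i).
\]
All three terms are nonnegative. The first vanishes exactly when $p=p(w)$ and $x$ is first-price for $w$. The other two vanish exactly when $d_i=\lambda_i/w_i-u_i$ and $d_i(1/\tau_i-w_i)=0$ for all $i$. Such a $d_i\ge0$ exists exactly when $w_i=\pi_i(u_i)$. Since a pacing equilibrium exists, the difference can be zero, and so the optimal pairs are precisely those with difference zero.

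If two optimal solutions of \eqref{D} had different $w$, their midpoint would be better, by strict convexity of $-\log$. So $w$ is unique, and so is $p=p(w)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ce}}
\begin{proof}
Write $u=u(x)$. Suppose $(w,x)$ is a pacing equilibrium and $p=p(w)$. Then $x_i$ satisfies the constraints of Definition~\ref{def:ce}. Let $z$ satisfy them too. If $w_i<1/\tau_i$, then $\ip{v_i}{z}\le\ip pz/w_i\le\lambda_i/w_i=u_i$. If $w_i=1/\tau_i$, then $v_{ij}\le\tau_ip_j$ for all $j$. The RoS constraint confines $z$ to items with equality, and so $z\le x_i$. Thus $(p,x)$ is a rationed equilibrium.

Conversely, given a rationed equilibrium, put $r_i=\max_jv_{ij}/p_j$ and $w_i=1/\max\{r_i,\tau_i\}$. Then $w_iv_{ij}\le p_j$, and hence
\[
w_iu_i\le\ip p{x_i}\le\lambda_i .
\]
If $r_i>\tau_i$, buyer $i$ could spend her whole budget on an item attaining $r_i$. So $u_i\ge r_i\lambda_i$, and both inequalities are tight. If $r_i\le\tau_i$, then $w_i=1/\tau_i$, and the RoS constraint makes the first inequality tight. In either case $w_i=\pi_i(u_i)$, and $w_iv_{ij}=p_j$ whenever $x_{ij}>0$. As every item is sold, $p=p(w)$ and $(w,x)$ is a pacing equilibrium.

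Lemma~\ref{lem:opt} now gives the equivalence and the uniqueness of $p$, and hence of the revenue $\sum_jp_j$. The allocation is Pareto efficient because it maximizes $\ip w{u(\cdot)}$ with $w>0$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Suppose $x'_{kj}>0$ for some $k\in T$. Then $w_kv_{kj}>w_k'v_{kj}\ge w_l'v_{lj}\ge w_lv_{lj}$ for every $l\notin T$, so $x$ gives all of item $j$ to buyers in $T$. Therefore
\[
\sum_{k\in T}w_ku_k(x')\le\sum_jp_j(w)\sum_{k\in T}x'_{kj}\le\sum_jp_j(w)\sum_{k\in T}x_{kj}=\sum_{k\in T}w_ku_k(x).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ic}}
\begin{proof}
(a) Let $(w,x)$ be the truthful outcome and $(w',x')$ the outcome after a profitable misreport by buyer $i$. Write $u=u(x)$ and $u'=u(x')$, and let $\pi$ refer to the true types. Then $u_i'>u_i$, and the payment $w_i'u_i'$ satisfies \eqref{eq:feas}. Hence
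\begin{equation}\label{eq:chain}
w_i'\le\pi_i(u_i')\le\pi_i(u_i)=w_i .
\end{equation}
Every $k\ne i$ has $w_k=\pi_k(u_k)$ and $w_k'=\pi_k(u_k')$. So for every $k$, including $i$,
\[
w_k'<w_k\ \Rightarrow\ u_k'>u_k,\qquad\qquad w_k<w_k'\ \Rightarrow\ u_k>u_k' .
\]
Lemma~\ref{lem:compare}, applied in both directions, gives $w'=w$. Then \eqref{eq:chain} is tight, and $(w',x')$ is a pacing equilibrium for the true types.

(b) Join buyer $k$ to item $j$ when $w_kv_{kj}=p_j(w)$. If buyers $k$ and $l$ are connected, multiplying these equations along a simple path gives $w_l/w_k\in Q$. So each component contains at most one buyer with $w_k=1/\tau_k$. In any pacing equilibrium its other buyers pay their budgets, and all its buyers together pay the total price of its items. This determines every payment $w_ku_k$, and hence $u$. By (a), no misreport is profitable.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rev}}\label{app:rev}
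\begin{proof}
The objective of \eqref{P} is strictly increasing in each $u_i$, so every item is sold and $\Rev^*=\sum_jp_j^*$. Let $S=\{i:w_i^*<1/\tau_i\}$. Multiply every price, and every $w_i^*$ with $i\in S$, by $1+\varepsilon$. For small $\varepsilon>0$ the result is feasible for \eqref{D}, so the change in the objective satisfies
\[
\varepsilon\,\Rev^*-\log(1+\varepsilon)\sum_{i\in S}\lambda_i\ \ge\ 0 .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\sum_{i\in S}\lambda_i\le\Rev^*$. For $i\notin S$, the constraints of \eqref{D} say that $v_{ij}/\tau_i\le p_j^*$. So every $(x,t)$ satisfying \eqref{eq:feas} has
\[
\sum_it_i\ \le\ \sum_{i\in S}\lambda_i+\sum_{i\notin S}\sum_jp_j^*x_{ij}\ \le\ 2\,\Rev^* .
\]
This includes the truthful outcome of any individually rational mechanism. Example~\ref{ex:tight} gives tightness.
\end{proof}

\subsection{Proofs for Section~\ref{sec:online}}
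We use two textbook facts. First, a convex function $F$ on $\mathbb R^n$ with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla F(z)-\nabla F(y)\|^2\ \le\ F(z)-F(y)-\ip{\nabla F(y)}{z-y}\ \le\ \frac L2\|z-y\|^2
\end{equation}
for all $y,z$ \citep[Theorem~2.1.5]{Nes}. Second, if $X$ takes values in an interval of length $\ell$, then $\E\exp(\theta(X-\E X))\le\exp(\theta^2\ell^2/8)$. Consequently, a sum of $m$ independent such variables deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/(m\ell^2))$. These are Hoeffding's lemma and inequality \citep{Hoe}.

\subsubsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
Let $g$ and $g'$ be the value vectors of first-price allocations of the same items for $w$ and $w'$. Then $\ip wg\ge\ip w{g'}$ and $\ip{w'}{g'}\ge\ip{w'}g$, so
\begin{equation}\label{eq:mono}
\ip{w-w'}{g-g'}\ge0 .
\end{equation}
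Define the potential
\[
F(y)=\sum_i\int_{a_i}^{y_i}\bigl(w_i^\circ-\phi_i(s)\bigr)\,ds .
\]
It is convex, its gradient $w^\circ-\phi$ is $L$-Lipschitz, and both $F$ and $\nabla F$ vanish at $a$.

Fix $j$ and write $y=\bar g^{j-1}$, $g=g^j(\omega^j)$ and $\delta=\nabla F(y)=w^\circ-\omega^j$. The vectors $g$ and $y$ are nonnegative with norm at most $\bar v$, so $\|g-y\|^2\le2\bar v^2$. We have
\begin{align*}
jF(\bar g^j)&\le jF(y)+\ip\delta{g-y}+L\bar v^2/j &&\text{by \eqref{eq:alg} and the upper bound in \eqref{eq:smooth},}\\
\ip\delta{a-y}&\le-F(y)-\|\delta\|^2/(2L) &&\text{by the lower bound in \eqref{eq:smooth} with } z=a,\\
\ip\delta{g}&\le\ip\delta{h^j} &&\text{by \eqref{eq:mono}.}
\end{align*}
Adding these gives
\begin{equation}\label{eq:rec}
jF(\bar g^j)\le(j-1)F(\bar g^{j-1})+\Bigl[\ip\delta{h^j-a}-\frac{\|\delta\|^2}{2L}\Bigr]+\frac{L\bar v^2}j .
\end{equation}
Condition on the first $j-1$ items. Then $\delta$ is fixed, $h^j$ has mean $a$, and $|\ip\delta{h^j}|\le\bar v\|\delta\|$. With $\theta=1/(L\bar v^2)$, Hoeffding's lemma shows that the bracket $B$ in \eqref{eq:rec} satisfies $\E\exp(\theta B)\le1$ conditionally. By induction,
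\[
\E\exp\bigl(\theta jF(\bar g^j)\bigr)\le\exp\Bigl(1+\frac12+\dots+\frac1j\Bigr)\le3j .
\]
The lower bound in \eqref{eq:smooth}, with base point $a$, gives $F(\bar g^j)\ge\|\omega^{j+1}-w^\circ\|^2/(2L)$. Markov's inequality now proves the first claim.

For the second, let $a^*=u(x^*)/m$, so that $w^*=\phi(a^*)$ by Lemma~\ref{lem:opt}. Then
\[
\|w^*-w^\circ\|^2\le L\ip{w^*-w^\circ}{a-a^*}\le L\ip{w^*-w^\circ}{a-\bar h}.
\]
The first step holds because each $\phi_i$ is nonincreasing and $L$-Lipschitz, and the second is \eqref{eq:mono}. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:online}}
\begin{proof}
Let $m\ge2$ and $\varepsilon_j=C\sqrt{(\log m)/j}$, so that $\sum_{j\le m}\varepsilon_j\le2C\sqrt{m\log m}$. Apply Lemma~\ref{lem:conc}, Hoeffding's inequality for each coordinate of $\bar h$, and a union bound. For a large enough constant $C$, with probability $1-O(m^{-2})$,
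\begin{equation}\label{eq:good}
\|\omega^j-w^\circ\|\le\varepsilon_j\quad\text{and}\quad\|w^*-w^\circ\|\le\varepsilon_j\qquad\text{for all } j\le m+1 .
\end{equation}
(For $\omega^1$, use that $W$ is bounded.) Then $\|\omega^{m+1}-w^*\|\le2\varepsilon_{m+1}$ and $|p_j(\omega^j)-p_j(w^*)|\le2\bar v\varepsilon_j$. These give the first two bounds.

Call auction $j$ \emph{close} if $|w_i^\circ v_{ij}-w_k^\circ v_{kj}|\le2\bar v\varepsilon_j$ for some $i\ne k$, and let $N$ count the close auctions. Under \eqref{eq:good}, every other auction has the same unique highest bidder for $w^\circ$, $\omega^j$ and $w^*$. Hence $|u_i^m-u_i(x^*)|\le\bar vN$. Since $w^\circ$ is deterministic, the auctions are close independently of one another. By the density bound, auction $j$ is close with probability at most $\binom n2\,4\bar v\bar f\varepsilon_j/\min_i\underline w_i$. So $\E N=O(\sqrt{m\log m})$. Hoeffding's inequality gives $N\le\E N+\sqrt{m\log m}$ with probability at least $1-2m^{-2}$, which proves the third bound.

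The failure probabilities are summable in $m$, so the Borel--Cantelli lemma gives the almost sure statement. All three errors are always $O(m)$, so the failure event adds only $O(1/m)$ to their expectations.
\end{proof}

\end{document}
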